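\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\cC}{{\cal C}}
\newcommand{\cD}{{\cal D}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\Bi}{Bi}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\begin{document}

\title{The linear programming bound on the average distance
of binary codes of positive rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\Lambda(n,M)$ be the best lower bound that Delsarte's inequalities give on the average Hamming distance of a binary code of length $n$ and size $M$. For every fixed rate $0<R<1$ we prove that
$\Lambda(n,\lceil 2^{Rn}\rceil)=\delta n+a\sigma n^{1/3}+o(n^{1/3})$,
where $\delta$ and $\sigma$ are explicit functions of $R$ and $-a$ is the first zero of the Airy function. At rate $1/2$ the constants are $\delta=1/2-1/\pi$ and $\sigma^3=2/(3\pi)$. We also prove that the optimal solutions of the linear program, centered and scaled, converge to the law with density $\Ai(-x)^2/(x-a)^2$. The leading term comes from the potential that Salmon found for the minimum distance problem. At every fixed rate it is smaller than the true minimum average distance by a positive multiple of $n$.
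\end{abstract}

\noindent{\bf Keywords:} Binary codes, average distance, Delsarte's inequalities, Airy function

\section{Introduction}

An $(n,M)$ code is a set $\cC$ of $M$ words in $\{0,1\}^n$. Write $MA_j$ for the number of ordered pairs of its words at Hamming distance $j$. The \emph{average distance} of $\cC$ is
\begin{align}\label{objective}
\frac1M\sum_{j=0}^n jA_j~,
\end{align}
and $\beta(n,M)$ is its least value over all $(n,M)$ codes. Put $B_k=M^{-1}\sum_jP_k^n(j)A_j$, where $P_k^n$ is the Krawtchouk polynomial. By Delsarte's theorem \cite{Del},
\begin{align}\label{constraints}
A_0=1~,\qquad \sum_{j=0}^nA_j=M~,\qquad A_j\ge0~,\quad B_j\ge0\quad(0\le j\le n)~.
\end{align}
We call any real vector $(A_j)$ satisfying (\ref{constraints}) \emph{feasible}, and we let $\Lambda(n,M)$ be the minimum of (\ref{objective}) over feasible vectors. Thus $\Lambda(n,M)\le\beta(n,M)$.

The study of $\beta(n,M)$ goes back to Ahlswede and Katona \cite{AK}. Fu, Wei and Yeung \cite{FWY} applied the linear program to dense codes. Mounits \cite[Corollaries 1 and 2]{Mou} gave two forms of its dual, each of which turns a polynomial with suitable signs into a lower bound. By duality, the best bound that any such polynomial gives is $\Lambda(n,M)$. One of his polynomials leads to the following result for codes of linear size.

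\begin{theorem}\cite{Mou}
For even $n$ one has $\Lambda(n,M)\ge\frac{3n}{n+2}-\frac nM$. Moreover, $\beta(n,2n)\to5/2$.
\end{theorem}

\noindent Yu and Tan found the limit of the method for codes of constant density.

\begin{theorem}\cite{YT}
For fixed $0<\gamma\le1/4$,
\begin{align*}
\Lambda(n,\lceil\gamma2^n\rceil)=\frac n2-\frac1{\sqrt\gamma}+1+o(1)~.
\end{align*}
\end{theorem}

\noindent For recent work on $\beta(n,M)$ itself at constant density, see \cite{FH,Yu}. Between these two ranges lie the codes of fixed rate, for which Ahlswede and Alth\"ofer determined $\beta(n,M)$ to first order.

\begin{theorem}\label{thm:AA}\cite{AA}
Fix $0<R<1$, and let $\alpha\in(0,1/2)$ have binary entropy $R$. Then $\beta(n,\lceil2^{Rn}\rceil)=2\alpha(1-\alpha)n+o(n)$.
\end{theorem}

At a fixed rate and large $n$, the explicit polynomials of \cite{Mou} give no more than $7/2$. We determine, to two terms, what the best polynomial gives. For $k>0$, $k\ne1$, let
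\begin{align*}
g(k)=\frac1{\pi k}\int_0^{\min(1,k)}\frac{u^2\,du}{\sqrt{(1-u^2)(k^2-u^2)}}~.
\end{align*}
By Lemma \ref{lem:potential} below, for each $0<R<1$ there is a unique $\kappa>0$ with
\begin{align}\label{kappa}
R\ln2=\int_0^\kappa g(k)\int_0^\infty\frac{du}{\sqrt{(1+u^2)(k^2+u^2)}}\,dk~.
\end{align}
Define
\begin{align*}
\delta=\int_0^\kappa g(k)\,dk~,\qquad
\sigma=\left(2\int_0^\kappa k^2g(k)\,dk\right)^{1/3},
\end{align*}
and let $-a=-2.338\ldots$ be the largest zero of the Airy function $\Ai$.

\begin{theorem}\label{thm:main}
Fix $0<R<1$ and let $M=\lceil2^{Rn}\rceil$. As $n\to\infty$,
\begin{align*}
\Lambda(n,M)=\delta n+a\sigma n^{1/3}+o(n^{1/3})~.
\end{align*}
For each $n$ take a feasible vector whose value \emph{(\ref{objective})} is $\Lambda(n,M)+o(n^{1/3})$, and let the random variable $D_n$ equal $j$ with probability $A_j/M$. Then $(D_n-\delta n)/(\sigma n^{1/3})$ converges in distribution to the law with density
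\begin{align*}
p_0(x)=\left(\frac{\Ai(-x)}{x-a}\right)^2,\qquad x\in\mathbb R~.
\end{align*}
\end{theorem}

This is a statement about the reach of the method. It does not improve Theorem \ref{thm:AA}; we show that $\delta<2\alpha(1-\alpha)$ at every rate.

The closest earlier work is due to Salmon \cite{Sal1,Sal2}. Following the solution of the corresponding problem for sphere packing in \cite{OAI}, he found the exponential rate $R_D$ of Delsarte's bound for codes of given \emph{minimum} distance. Our potential $U$ is the solution of his obstacle problem in other coordinates, our Lemma \ref{lem:enumerator} is his argument, and $R_D(\delta)=1-R$. The leading term in Theorem \ref{thm:main} should therefore be seen as a transfer of his work to the average distance. His theorems concern exponential rates only. The second term, the limit law, and the construction of feasible vectors that are accurate on the scale $n^{1/3}$ are, to our knowledge, new.

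We also use two older ideas. Lemma \ref{lem:extremal} is an Airy analogue of Bohman's extremal problem \cite{Boh,EGR}, and its proof imitates the use of quadrature at Bessel zeros in such problems, as in \cite{GI}. The link between positive coefficients and the inequality $U(z)\le U(|z|)$ appears in \cite{BE}. Here that link is needed for a polynomial and its MacWilliams transform simultaneously, and the inequality degenerates at the points that matter most.

Section \ref{sec:prelim} introduces the potential and recalls some facts about $\Ai$. Section \ref{sec:lower} contains the lower bound and the limit law. In Section \ref{sec:upper} we construct feasible vectors that attain the bound. Section \ref{sec:compare} evaluates the constants and compares $\Lambda$ with $\beta$. Two technical lemmas are proved in the Appendix.

\section{Preliminaries}\label{sec:prelim}

The rate $R$ is fixed throughout, and $\rho=R\ln2$. A star marks the corresponding object for the rate $1-R$. The letters $c,C$ denote positive constants independent of $n$, and $x\asymp y$ means $cy\le x\le Cy$.

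Let $J(z)=(1-z)/(1+z)$. This map is an involution, and we always write $w=J(z)$. The MacWilliams transform of a polynomial $W$ of degree at most $n$ is
\begin{align*}
\widehat W(w)=(1+w)^nW(J(w))~.
\end{align*}
Call $W$ \emph{doubly nonnegative} if $W$ and $\widehat W$ have nonnegative coefficients. For $W(z)=M^{-1}\sum A_jz^j$ we have $\widehat W(w)=\sum B_kw^k$. Hence feasible vectors correspond to doubly nonnegative $W$ with $W(1)=1$ and $W(0)=1/M$, and (\ref{objective}) equals $W'(1)$.

The map $\zeta=2z/(1-z^2)$ sends the half-disc $\Delta=\{|z|<1,\ \re z>0\}$ onto the right half-plane. On $\Delta$ define
\begin{align*}
\nu(z)=\int_0^\kappa\frac{\zeta\,g(k)}{\sqrt{\zeta^2+k^2}}\,dk~,\qquad
\Phi(z)=\int_1^z\nu(u)\frac{du}u~,\qquad U=\re\Phi~.
\end{align*}
Extend $U$ to the plane by continuity and by the rules
\begin{align}\label{reflection}
U(-\bar z)=U(z)~,\qquad U(z)=\ln|z|+U(1/\bar z)~.
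\end{align}
Let $\Gamma=\{z:|z|=1,\ \kappa|\im z|\le1\}$. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:potential}
Equation \emph{(\ref{kappa})} has a unique solution, $\kappa^*=1/\kappa$, and $0<\delta<1/2$. Moreover:
\begin{enumerate}
\item[(a)] $\Phi(z)-\Phi^*(w)=\ln(1+z)-\rho$ on $\Delta$, and $U(z)-U^*(w)=\ln|1+z|-\rho$ for all $z\ne-1$.
\item[(b)] $\Phi$ continues analytically to a neighborhood of $[0,1]$, with $\Phi(0)=-\rho$ and $\nu'(r)\asymp1-r$ on $[0,1]$. Near $t=0$ the function $\Phi(e^{-t})$ is odd, and
\begin{align}\label{cubic}
\Phi(e^{-t})=-\delta t+\sigma^3t^3/12+O(t^5)~.
\end{align}
\item[(c)] $U$ is Lipschitz and subharmonic on $\mathbb C$, and $U(z)\le U(|z|)$. It vanishes on $\Gamma$ and is harmonic outside $\Gamma\cup J(\Gamma^*)$.
\item[(d)] For $z=re^{i\theta}$, $|\theta|\le\pi$, in a neighborhood of $[0,1]$,
\begin{align*}
\re\Phi(z)&\le\Phi(r)-cr(1-r)\theta^2&&\text{if } r\le1~,\\
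\re\Phi(z)&\le U(z)-c\ln r&&\text{if } r\ge1~.
\end{align*}
\end{enumerate}
\end{lemma}

We need the following standard facts about Airy functions \cite[Chapter 9]{DLMF}. Put $\xi(s)=\frac23s^{3/2}$ for $|\arg s|\le\pi$.
\begin{itemize}
\item The zeros $-a=-a_1>-a_2>\cdots$ of $\Ai$ are real and simple.
\item $\Ai\Bi'-\Ai'\Bi=1/\pi$ and $\Ai(s)+i\Bi(s)=2e^{\pi i/3}\Ai(se^{-2\pi i/3})$.
\item As $x\to+\infty$, $\Ai(-x)=\pi^{-1/2}x^{-1/4}\bigl(\cos(\xi(x)-\pi/4)+o(1)\bigr)$.
\item The asymptotic expansions in the complex plane give
\begin{align}\label{airybound}
|\Ai(s)|\le C(1+|s|)^{-1/4}|e^{-\xi(s)}|~.
\end{align}
They give the reverse inequality, with another constant, on the large circles $|s|=\lambda_j$, where $\xi(\lambda_j)=\pi(j+1/4)$.
\end{itemize}

\section{Lower bounds on $\Lambda(n,M)$}\label{sec:lower}

\begin{lemma}\label{lem:enumerator}
If $W$ is doubly nonnegative, $W(1)=1$ and $W(0)\le2^{-Rn}$, then $|W(z)|\le e^{nU(z)}$ for all $z$.
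\end{lemma}

\begin{proof}
On $\Gamma$ we have $|W|\le1=e^{nU}$. If $w\in\Gamma^*\setminus\{-1\}$, then $|\widehat W(w)|\le\widehat W(1)=2^nW(0)$, so $|W(z)|\le|1+z|^ne^{-n\rho}=e^{nU(z)}$ by Lemma \ref{lem:potential}(a). The function $|W|e^{-nU}$ is continuous on the Riemann sphere, and its logarithm is subharmonic outside $\Gamma\cup J(\Gamma^*)$. The maximum principle applies.
\end{proof}

\noindent Comparing derivatives at $z=1$ gives a bound for every length.

\begin{corollary}
If $2^{Rn}\le M\le2^n$, then $\Lambda(n,M)\ge\delta n$.
\end{corollary}

The expansion (\ref{cubic}) has no quadratic term. This forces a nearly optimal solution to live on the scale $n^{1/3}$, where the constraints $A_j\ge0$ cause a further loss. We measure that loss with a quadrature formula.

\begin{lemma}\label{lem:quadrature}
Let $q$ be entire, and real and integrable on $\mathbb R$. Suppose that the integral of $|qe^{2\xi}|$ over the semicircle $|s|=\lambda_j$, $\im s>0$, tends to $0$ as $j\to\infty$. Then
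\begin{align*}
\int_{\mathbb R}q(s)\,ds=\sum_{k\ge1}\frac{q(-a_k)}{\Ai'(-a_k)^2}~.
\end{align*}
\end{lemma}

\begin{proof}
The function $\Theta=1+i\Bi/\Ai$ has real part $1$ on $\mathbb R$ and residue $-i/(\pi\Ai'(-a_k)^2)$ at $-a_k$. On the semicircles,
$|\Theta(s)|=2|\Ai(se^{-2\pi i/3})/\Ai(s)|\le C|e^{2\xi(s)}|$.
Integrate $q\Theta$ around the upper half-disc of radius $\lambda_j$, passing above the poles. As the indentations shrink, the one at $-a_k$ contributes $-q(-a_k)/\Ai'(-a_k)^2$. Take real parts and let $j\to\infty$.
\end{proof}

\begin{example}\label{ex:p0}
By \emph{(\ref{airybound})}, the lemma applies to $\Ai(s)^2/(s+a)^2$ and to $\Ai(s)^2/(s+a)$. The two integrals are $1$ and $0$. Hence $p_0$ is a probability density with mean $a$.
\end{example}

\begin{lemma}\label{lem:extremal}
Let $X$ be a real random variable such that $|\E e^{-\tau X}|\le|e^{\tau^3/12}|$ for $\re\tau\ge0$. Then $\E X\ge a$. If $\E X=a$, then $X$ has density $p_0$.
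\end{lemma}

\begin{proof}
For $Q$ bounded and analytic on $\re\tau>0$, put
\begin{align*}
f_Q(s)=\frac1{2\pi i}\int_{\re\tau=c}e^{\tau^3/12-\tau s}Q(\tau)\,d\tau~.
\end{align*}
The integrand has Gaussian decay, so $f_Q$ is entire and does not depend on $c>0$. Taking the line through $2\sqrt s$ gives, for $|\arg s|<\pi$,
\begin{align}\label{saddlebound}
|f_Q(s)e^{2\xi(s)}|\le\int_{\mathbb R}e^{-v^2\re\sqrt s/2}\,|Q(2\sqrt s+iv)|\,dv~.
\end{align}

We may assume $\E|X|<\infty$. Let $F(\tau)=e^{-\tau^3/12}\E e^{-\tau X}$, so that $|F|\le1$. By Fourier inversion, $-X$ has density $f_F$. On the imaginary axis $|F'(\tau)|\le\E|X|+|\tau|^2/4$. Apply the Phragm\'en--Lindel\"of principle to the bounded functions $(F(\tau+i\eta)-F(\tau))/(\eta(1+\tau)^2)$ and let $\eta\downarrow0$. This gives $|F'(\tau)|\le C(1+|\tau|)^2$ in the whole half-plane.

Let $F_\varepsilon=F\cdot(1+\varepsilon\tau)^{-6}$. This corresponds to adding to $X$ an independent gamma variable of mean $6\varepsilon$, so $f_{F_\varepsilon}\ge0$. Integration by parts gives $(s+a)f_{F_\varepsilon}=f_Q$, where
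\begin{align*}
Q=F_\varepsilon'+(\tau^2/4+a)F_\varepsilon=O\bigl((1+|\tau|)^{-4}\bigr)~.
\end{align*}
For $s=\lambda e^{i\theta}$, split the integral in (\ref{saddlebound}) at $|v|=\sqrt\lambda$. It is at most
$C\lambda^{-3/2}+C\exp(-\frac12\lambda^{3/2}\cos\frac\theta2)$, and the integral of this over the semicircle is $O(\lambda^{-1/2})$. Lemma \ref{lem:quadrature} therefore yields
\begin{align}\label{excess}
\E X+6\varepsilon-a=\sum_{k\ge2}\frac{(a_k-a)f_{F_\varepsilon}(-a_k)}{\Ai'(-a_k)^2}\ge0~.
\end{align}
Letting $\varepsilon\to0$ proves $\E X\ge a$.

If $\E X=a$, then (\ref{excess}) gives $f_F(-a_k)=0$ for $k\ge2$. These zeros are multiple, since $f_F\ge0$. So $u(s)=(s+a)^2f_F(s)/\Ai(s)^2$ is entire. By (\ref{saddlebound}),
$|u(\lambda_je^{i\theta})|\le C\lambda_j^{9/4}(\cos\frac\theta2)^{-1/2}$,
and Cauchy's formula shows that $u$ is a polynomial of degree at most $2$. Degree $2$ contradicts the integrability of $f_F$, and degree $1$ contradicts $f_F\ge0$. Thus $u$ is constant, and $u=1$ by Example \ref{ex:p0}.
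\end{proof}

\begin{theorem}\label{thm:lower}
For each $n$ take a feasible vector with $M=\lceil2^{Rn}\rceil$, let $D_n$ have the distribution $(A_j/M)$, and put $X_n=(D_n-\delta n)/(\sigma n^{1/3})$. Then $\liminf\E X_n\ge a$. If $\E X_n\to a$, then $X_n$ converges in distribution to the law with density $p_0$.
\end{theorem}

\begin{proof}
Lemma \ref{lem:enumerator} at $z=\exp(-\tau/(\sigma n^{1/3}))$ and (\ref{cubic}) give
\begin{align*}
\limsup_{n\to\infty}|\E e^{-\tau X_n}|\le|e^{\tau^3/12}|\qquad(\re\tau\ge0)~.
\end{align*}
Using this at real $\tau$, we see that each sequence $e^{-\tau X_n}$ is uniformly integrable, and so are the negative parts of $X_n$. Any subsequence on which $\E X_n$ has a finite limit $b$ is therefore tight. Its limit points $X$ satisfy the hypothesis of Lemma \ref{lem:extremal}, and $\E X\le b$ by Fatou's lemma. Both claims follow.
\end{proof}

\section{Upper bound on $\Lambda(n,M)$}\label{sec:upper}

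We first write down an analytic function near $[0,1]$ with the desired behavior. We then approximate it by a polynomial, show that this polynomial is doubly nonnegative up to very small errors, and remove the errors. The starting point is a strictly positive version of $p_0$, which is constructed in the Appendix.

\begin{lemma}\label{lem:profile}
For every $0<\varepsilon<1$ there is a function $F=F_1+\tau^{3/2}F_2$, with $F_1,F_2$ analytic on $\re\tau>-1$, that has the following properties.
\begin{enumerate}
\item[(a)] $F(0)=1$, $F>0$ on $[0,\infty)$, and $(1+\tau)^8F(\tau)$ has a positive limit as $\tau\to\infty$ in $\re\tau\ge0$. Also $F^{(k)}(iv)=O(|v|^{2k-8})$ for real $|v|\ge1$ and $0\le k\le3$.
\item[(b)] With $L(v)=e^{-iv^3/12}F(iv)$, the function $p(x)=\frac1{2\pi}\int e^{ivx}L(v)\,dv$ is a continuous, everywhere positive probability density. Its mean is finite and less than $a+\varepsilon$, and $p(x)\asymp x^{-5/2}$ for $x\ge1$.
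\end{enumerate}
\end{lemma}

Fix $\varepsilon$ and $F$; constants may now depend on them. By (a), $|F(\tau)|\le C(1+|\tau|)^{-8}$ for $\re\tau\ge0$, and $F(\tau)\asymp(1+\tau)^{-8}$ for $\tau\ge0$. Also $F(\tau')/F(\tau)\to1$ as $\tau'/\tau\to1$, uniformly in $\tau>0$.

Let $n$ be large and even, and put
\begin{align*}
m=\lfloor n^{1/5}\rfloor~,\quad \ell=n-2m~,\quad h=n^{-9/10}~,\quad
N=\sigma n^{1/3}~,\quad N^*=\sigma^*n^{1/3}~.
\end{align*}
We write $\omega_n$ for a positive quantity that is $O(\exp(-cn^{1/10}))$, not always the same one. With $h'=\tanh(h/2)$, define
\begin{align*}
\tau(z)&=2NJ(e^{-h}z)~,\qquad
\tau^*(z)=2N^*J(e^{-h}w)=2N^*\frac{z+h'}{1+h'z}~,\\
G(z)&=e^{\ell\Phi(z)}(1+z^2)^mF(\tau(z))F(\tau^*(z))~,\\
\Omega(z)&=e^{\ell U(z)}(1+|z|^2)^m~.
\end{align*}
The quantity $y=2|\im z|/(1+|z|^2)$ is invariant under $J$, and $|1+z^2|=(1+|z|^2)\sqrt{1-y^2}$. Fix a small $y_0>0$. The set
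\begin{align*}
\cD=\{z:\ y\le2y_0,\ |z|\le e^h,\ |w|\le e^h\}
\end{align*}
then lies in the neighborhoods of Lemma \ref{lem:potential}, for both rates. The function $G$ is continuous on $\cD$ and analytic inside it. Take a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[3/2,\infty)$, and let
\begin{align*}
\chi(z)=\chi_0(y/y_0)\,\chi_0(3h^{-1}\ln|z|)\,\chi_0(3h^{-1}\ln|w|)~.
\end{align*}

\begin{lemma}\label{lem:approx}
There is a real polynomial $T$ of degree at most $n$ such that
\begin{align}\label{approx}
|T-\chi G|\le\omega_n\Omega\quad\text{and}\quad|T|\le C\Omega\qquad\text{on }\mathbb C~.
\end{align}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:potential}(a), $U(z)-\re\Phi(z)=U^*(w)-\re\Phi^*(w)$ on $\cD$. Part (d) of that lemma, applied at both rates, now gives
\begin{align}\label{Gbound}
|G(z)|\le C(1-y^2)^{m/2}\max(1,|z|,|w|)^{-c\ell}\,\Omega(z)\qquad(z\in\cD)~.
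\end{align}
Hence $|\chi G|\le C\Omega$ and $|\bar\partial(\chi G)|\le\omega_n\Omega$.

We use H\"ormander's theorem \cite[Theorem 4.4.2]{Hor}: if $\varphi$ is subharmonic on $\mathbb C$ and $\int|f|^2e^{-\varphi}<\infty$, then $\bar\partial u=f$ has a solution with
$\int|u|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|f|^2e^{-\varphi}$.
Take $\varphi=2\ln\Omega$ and $f=\bar\partial(\chi G)$, so that the right side is at most $\omega_n$. Then $T=\chi G-u$ is entire. Since $\Omega$ grows like $|z|^n$, it is a polynomial of degree at most $n$.

On a disc $B$ of radius $1/n$ about $z$, the weight $\Omega$ varies by a bounded factor, and the Cauchy--Pompeiu formula gives
$|u(z)|\le Cn\|u\|_{L^2(B)}+C\sup_B|f|$.
This proves (\ref{approx}) for $|z|\le2$. For $|z|>2$ apply the same estimate to the polynomial $z^nT(1/z)$ on $|z|<1/2$. Here we use $\Omega(z)=|z|^n\Omega(1/z)$ and the invariance of the measure with density $(1+|z|^2)^{-2}$ under $z\mapsto1/z$. Finally, replace $T(z)$ by $(T(z)+\overline{T(\bar z)})/2$.
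\end{proof}

The construction treats $z$ and $w$ alike. With $C_n=2^me^{\ell\rho^*}$, Lemma \ref{lem:potential}(a) gives $(1+w)^nG(z)=C_nG^*(w)$ and $|1+w|^n\Omega(z)=C_n\Omega^*(w)$. Also $\chi(z)=\chi(w)$. Thus $T^*=\widehat T/C_n$ satisfies (\ref{approx}) at the rate $1-R$, and \emph{every consequence of \emph{(\ref{approx})} holds for $T^*$ as well}.

We compare the coefficients of $T=\sum t_jz^j$ with
\begin{align*}
b_j=\inf_{r>0}\Omega(r)r^{-j}~,\qquad0\le j\le n~.
\end{align*}
The function $\ln\Omega(r)$ is convex in $\ln r$. For $r<1$ its derivative in $\ln r$ is
$\mu(r)=\ell\nu(r)+2mr^2/(1+r^2)$, which increases from $0$ to $j_0=\ell\delta+m$. So for $0<j\le j_0$ the infimum is attained where $\mu(r)=j$. We have $b_0=\Omega(0)$, $b_j=b_{n-j}$, and $b_j=\Omega(1)$ for $j_0\le j\le n-j_0$. The sequence $b_j$ is log-concave, hence nondecreasing for $j\le n/2$. Since $b_1\le n\Omega(1/n)\le Cnb_0$, consecutive terms differ by a factor of at most $Cn$.

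Put $x_j=(j-j_0)/N$ and $Z=e^{-hj_0}G(e^h)$. By (\ref{cubic}), $Z\asymp n^{-8/3}\Omega(1)$.

\begin{lemma}\label{lem:coefficients}
For large even $n$, \emph{(\ref{approx})} implies the following.
\begin{enumerate}
\item[(a)] Uniformly for $0\le j\le n$,
\begin{align*}
t_j=\frac ZNe^{-h(j-j_0)}\left(p(x_j)+\frac{o(1)}{(1+|x_j|)^3}\right)+O(\omega_n\Omega(1))~.
\end{align*}
\item[(b)] $t_j\ge n^{-6}b_j$ for $0\le j\le j_0+2$.
\item[(c)] $-\omega_nb_j\le t_j\le Cb_j$ for all $j$, and $|t_j|\le\omega_nb_j$ for $j\ge n/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\Omega(z)\le\Omega(|z|)$, for every $r>0$ we have
\begin{align}\label{cauchy}
t_j=\frac{r^{-j}}{2\pi}\int_{-\pi}^\pi(\chi G)(re^{i\theta})e^{-ij\theta}\,d\theta
+O\bigl(\omega_n\Omega(r)r^{-j}\bigr)~.
\end{align}
Write $\Psi(s)=\ell\Phi(e^s)+m\ln(1+e^{2s})$.

(a) Take $r=1$. The function $\chi_1(\theta)=\chi(e^{i\theta})$ is an even cutoff near $\theta=0$ that does not depend on $n$. Move the integral to the circle $|z|=e^h$, keeping the factor $\chi_1(\theta)$. By Stokes' theorem the change involves only points with $\chi_1'(\theta)\ne0$. By (\ref{Gbound}) it is $O(e^{-cm+nh}\Omega(1))=O(\omega_n\Omega(1))$. After the substitution $z=e^{h-iv/N}$, the main term becomes
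\begin{align*}
\frac ZNe^{-h(j-j_0)}\cdot\frac1{2\pi}\int_{\mathbb R}L_n(v)e^{ivx_j}\,dv~,
\end{align*}
where $L_n$ vanishes for $|v|>\pi N$ and otherwise
\begin{align*}
L_n(v)&=\chi_1(v/N)\,e^{\psi_n(iv)}\,F\left(2iN\tan\frac v{2N}\right)Y_n(iv/N)~,\\
\psi_n(s)&=\Psi(h-s/N)-\Psi(h)+j_0s/N~,\\
Y_n(s)&=F(\tau^*(e^{h-s}))/F(\tau^*(e^h))~.
\end{align*}
It suffices to show that $L_n-L$ and its first three derivatives tend to $0$ in $L^1(\mathbb R)$.

The functions $Y_n$ are analytic and uniformly bounded on $|s|<1$, and $Y_n(0)=1$. Next,
\begin{align*}
\Psi(s)-j_0s=\ell\bigl(-\sigma^3s^3/12+O(s^5)\bigr)+m\ln(2\cosh s)~.
\end{align*}
Thus $\psi_n(0)=0$ and $\psi_n(s)\to s^3/12$ locally uniformly. On the support of $L_n$, the first three derivatives of $\psi_n$ are $O(1+v^2)$. The function $\re\Phi(e^{h+i\theta})-\Phi(e^h)$ is even in $\theta$ and vanishes when $h\theta=0$, so it is $O(h\theta^2)$. Therefore
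\begin{align*}
\re\psi_n(iv)\le(Cnh-cm)(v/N)^2\le0~.
\end{align*}
Together with Lemma \ref{lem:profile}(a), these estimates give $|L_n^{(k)}(v)|\le Cv^{-2}$ for $|v|\ge1$ and $k\le3$. Dominated convergence settles the range $|v|\ge1$.

On $|v|\le1$ use $F=F_1+\tau^{3/2}F_2$. The analytic coefficient of $(iv)^{3/2}$ takes the same value $F_2(0)$ at $v=0$ in $L_n$ and in $L$. Hence $L_n-L=u_n+(iv)^{5/2}\widetilde u_n$, where $u_n$ and $\widetilde u_n$ are analytic and tend uniformly to $0$ near $[-1,1]$. The function $(iv)^{5/2}$ has an absolutely continuous second derivative, and (a) follows.

(b) If the claim fails, it fails along a sequence of pairs $(n,j)$ of one of three kinds.
\begin{itemize}
\item \emph{$x_j$ is bounded.} By (a) and the positivity of $p$, we have $t_j\ge cn^{-3}\Omega(1)\ge cn^{-3}b_j$.

\item \emph{$j$ is constant.} Take $r=1/n$ in (\ref{cauchy}). On this circle $\chi=1$, and $G(u/n)/G(0)\to e^{\nu'(0)u}$ uniformly for $|u|=1$. So $t_j\sim G(0)(\nu'(0)n)^j/j!$. Since $G(0)\asymp n^{-8/3}\Omega(0)$ and $b_j\le C\Omega(0)n^j$, we get $t_j\ge cn^{-8/3}b_j$.

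\item \emph{$j\to\infty$ and $x_j\to-\infty$.} Take $r<1$ with $\mu(r)=j$. From $\mu(r)\le Cnr$ and $j_0-\mu(r)\le C(n(1-r)^2+m)$ we get $nr\to\infty$ and $n(1-r)^3\to\infty$. Hence $V=r\mu'(r)$ satisfies $V\asymp nr(1-r)$ and $V(1-r)^2\to\infty$. For $\theta=v/\sqrt V$ with $v$ fixed,
\begin{align*}
\Psi(\ln r+i\theta)-\Psi(\ln r)-ij\theta=-V\theta^2/2+O(nr|\theta|^3)\to-v^2/2~.
\end{align*}
By Lemma \ref{lem:potential}(d), the real part of the left side is at most $-cV\theta^2$ on the whole support of $\chi$. The remaining factor is
\begin{align*}
\chi(z)\,\frac{F(\tau(z))F(\tau^*(z))}{F(\tau(r))F(\tau^*(r))}~,\qquad z=re^{i\theta}~.
\end{align*}
It is bounded, because $|\tau(z)|\ge\tau(r)$ and $1+|\tau^*(z)|\asymp1+N^*r$. It tends to $1$ for fixed $v$, because $\tau(z)/\tau(r)$ and $\tau^*(z)/\tau^*(r)$ are $1+O(|\theta|/(1-r))$. Dominated convergence in (\ref{cauchy}) gives
\begin{align*}
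\frac{t_j}{b_j}=(1+o(1))\frac{F(\tau(r))F(\tau^*(r))}{\sqrt{2\pi V}}+O(\omega_n)\ge cn^{-16/3-1/2}~.
\end{align*}
\end{itemize}
In each case $t_j\ge n^{-6}b_j$ eventually, which is a contradiction.

(c) The bound $|t_j|\le Cb_j$ follows from $|T|\le C\Omega$. For $j<j_0$ the lower bound follows from (b). For $j_0\le j\le n-j_0$ we have $b_j=\Omega(1)$. In this range the main term in (a) is positive, since $p(x)\ge c(1+x)^{-5/2}$ for $x\ge0$, and it is at most $\omega_n\Omega(1)$ when $j\ge n/2$.

For $n-j_0<j<n$, let $r>1$ attain $b_j$, and use (\ref{cauchy}) at the radius $re^h$, where $\chi=0$. The second derivative of $\ln\Omega(e^s)$ is $O(n)$ for $s>0$, so $|t_j|\le\omega_ne^{Cnh^2}b_j$, and $nh^2\to0$. For $j=n$ let $r\to\infty$.
\end{proof}

Some coefficients of $T$ and $T^*$ may still be slightly negative. We repair both sets at once by passing to partial sums.

\begin{lemma}\label{lem:repair}
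Let
\begin{align*}
H(z)=\frac{T(z)-T(-z)-z^nT(1/z)+z^nT(-1/z)}{z(1-z^2)}~.
\end{align*}
For large even $n$, $S=T+n^{-8}(2+z)^4H$ is a doubly nonnegative polynomial of degree at most $n$. Its coefficients satisfy $S_j=t_j+O(n^{-7}\Omega(1))$ and $S_0\le C\Omega(0)$.
\end{lemma}

\begin{proof}
The numerator is $2\sum_{j\text{ odd}}(t_j-t_{n-j})z^j$, and it vanishes at $0$ and $\pm1$. So $H$ is an even polynomial of degree at most $n-4$. For even $k$ its coefficients are
\begin{align*}
H_k=H_{n-4-k}=2\sum_{j\le k+1,\ j\text{ odd}}(t_j-t_{n-j})~.
\end{align*}
Let $k\le n/2-2$. By Lemma \ref{lem:coefficients}(c), every term lies between $-\omega_nb_{k+1}$ and $Cb_{k+1}$. Some odd $j\le k+1$ has $j\le j_0+2$ and $b_j=b_{k+1}$: take $j=k+1$ if $k+1\le j_0+2$, and otherwise an odd $j\in[j_0,j_0+2]$. Lemma \ref{lem:coefficients}(b) now gives
\begin{align*}
n^{-6}b_{k+1}\le H_k\le Cnb_{k+1}~.
\end{align*}
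Recall that consecutive $b_j$ differ by a factor of at most $Cn$. It follows that for each $0\le j\le n$ the $j$th coefficient of $(2+z)^4H$ lies between $cn^{-9}b_j$ and $Cn\Omega(1)$. Hence $S_j\ge0$, and the estimate for $S_j$ holds. The estimate for $S_0$ follows from $H_0\le Cn^2b_0$.

The identities $-J(w)=J(1/w)$ and $1/J(w)=J(-w)$ show that the MacWilliams transform of $(2+z)^4H$ is $\frac14C_n(3+w)^4H^*(w)$, where $H^*$ is formed from $T^*$ in the same way. So
\begin{align*}
\widehat S=C_n\left(T^*+\tfrac14n^{-8}(3+w)^4H^*\right),
\end{align*}
and the same argument shows that its coefficients are nonnegative.
\end{proof}

\begin{theorem}\label{thm:upper}
For fixed $0<R<1$,
$\Lambda(n,\lceil2^{Rn}\rceil)\le\delta n+a\sigma n^{1/3}+o(n^{1/3})$.
\end{theorem}

\begin{proof}
Let $n$ be even and fix $x_*>0$. Lemmas \ref{lem:coefficients}(a) and \ref{lem:repair}, with dominated convergence for the Riemann sums, give
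\begin{align*}
\frac1Z\sum_{j:\ x_j\ge-x_*}x_j^kS_j\to\int_{-x_*}^\infty x^kp(x)\,dx\qquad(k=0,1)~.
\end{align*}
The remaining coefficients are nonnegative and can only lower the mean. Taking $x_*$ large, we obtain for all large even $n$
\begin{align*}
\frac{S'(1)}{S(1)}\le j_0+(a+\varepsilon)N~,\qquad
\frac{S(0)}{S(1)}\le\frac{C\Omega(0)}Z\le e^{-\rho n+Cn^{1/5}}~.
\end{align*}

Now let $n'$ be any large length and $M=\lceil2^{Rn'}\rceil$. Write $n'=n+d$ with $n$ even and $d=(n')^{1/4}+O(1)$, and put
\begin{align*}
W(z)=\frac{S(z)}{S(1)}\left(\frac{1+z}2\right)^d.
\end{align*}
Its transform at length $n'$ is $\widehat S/S(1)$, so $W$ is doubly nonnegative. Since $\rho<\ln2$,
\begin{align*}
W(0)\le\exp\bigl(-\rho n'-(\ln2-\rho)d+Cn^{1/5}\bigr)\le1/M~.
\end{align*}
Also $W'(1)\le\delta n'+(a+\varepsilon)\sigma(n')^{1/3}+O((n')^{1/4})$. The constant polynomial $1$ is doubly nonnegative. A convex combination of it with $W$ has constant term exactly $1/M$ and no larger derivative at $1$. As $\varepsilon$ was arbitrary, the theorem follows.
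\end{proof}

Theorems \ref{thm:lower} and \ref{thm:upper} together prove Theorem \ref{thm:main}.

\section{Comparison with $\beta(n,M)$}\label{sec:compare}

For $\kappa<1$, let $K$ and $E$ be the complete elliptic integrals of modulus $\kappa$, and let $K'$ be the complementary integral. Then $g(\kappa)=(K-E)/(\pi\kappa)$, and the inner integral in (\ref{kappa}) at $k=\kappa$ is $K'$. Consequently
\begin{align*}
\delta=\frac12-\frac E\pi~,\qquad
\delta^*=\frac12-\frac{E-(1-\kappa^2)K}{\pi\kappa}~,
\end{align*}
\begin{align*}
R\ln2=\frac{\ln2}2-\frac{\ln\kappa}4-\frac{(1-\kappa^2)KK'}{2\pi}~.
\end{align*}
Indeed, in each identity the two sides agree as $\kappa\to0$ and have the same derivative; the last one uses Legendre's relation. Comparison with \cite[(1.1) and Theorem 1.1]{Sal2} gives the relation $R_D(\delta)=1-R$ mentioned in the Introduction.

\begin{example}
At rate $1/2$ we have $\kappa=1$ and $\sigma^3=\frac2\pi\int_0^1k(K(k)-E(k))\,dk=\frac2{3\pi}$. Thus
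\begin{align*}
\Lambda(n,\lceil2^{n/2}\rceil)=\left(\frac12-\frac1\pi\right)n+a\left(\frac{2n}{3\pi}\right)^{1/3}+o(n^{1/3})~.
\end{align*}
The leading coefficient is $0.1816\ldots$, while that of $\beta(n,\lceil2^{n/2}\rceil)$ is $0.1958\ldots$.
\end{example}

\begin{corollary}
For every fixed $0<R<1$ and $M=\lceil2^{Rn}\rceil$,
\begin{align*}
\lim_{n\to\infty}\frac{\beta(n,M)-\Lambda(n,M)}n=2\alpha(1-\alpha)-\delta>0~.
\end{align*}
\end{corollary}

\begin{proof}
By Theorems \ref{thm:AA} and \ref{thm:main}, only the strict inequality needs proof. Consider the code of all words of weight $v=\alpha n+o(n)$, where $\binom nv\ge2^{Rn}$. It has $A_{2j}=\binom vj\binom{n-v}j$. By Stirling's formula, the proportion of pairs at an even distance $xn+O(1)$ is $e^{-nI(x)+o(n)}$. Here $I\ge0$ is smooth near $\bar x=2\alpha(1-\alpha)$ and $I(\bar x)=0$, so $I(x)\le C(x-\bar x)^2$ near $\bar x$. Lemma \ref{lem:enumerator} and (\ref{cubic}) give $-tx-I(x)\le-\delta t+O(t^3)$ for small $t>0$. With $x=\bar x-t/(2C)$ this yields $\delta\le\bar x-t/(4C)+O(t^2)<\bar x$.
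\end{proof}

\section{Appendix}

{\bf Proof of Lemma \ref{lem:potential}:} A change of variable gives $g(1/k)=kg(k)$. We claim that on $\Delta$
\begin{align}\label{total}
\int_0^\infty\frac{\zeta\,g(k)}{\sqrt{\zeta^2+k^2}}\,dk=\frac{1+\zeta-\sqrt{1+\zeta^2}}2=\frac z{1+z}~.
\end{align}
It is enough to take $\zeta>0$. The substitution $v^2=(k^2-u^2)/(k^2+\zeta^2)$ gives
\begin{align*}
\int_u^\infty\frac{\zeta\,dk}{k\sqrt{(k^2-u^2)(k^2+\zeta^2)}}=\frac1u\arctan\frac\zeta u~.
\end{align*}
So the left side of (\ref{total}) is $\frac1\pi\int_0^1u(1-u^2)^{-1/2}\arctan(\zeta/u)\,du$. This vanishes at $\zeta=0$ and has derivative $\frac12(1-\zeta/\sqrt{1+\zeta^2})$, which proves (\ref{total}).

Letting $\zeta\to\infty$ gives $\int_0^\infty g=1/2$, so $0<\delta<1/2$. Since $dz/z=d\zeta/(\zeta\sqrt{1+\zeta^2})$,
\begin{align}\label{derivative}
\frac{d\Phi}{d\zeta}=\int_0^\kappa\frac{g(k)\,dk}{\sqrt{(1+\zeta^2)(k^2+\zeta^2)}}~.
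\end{align}
Thus the right side of (\ref{kappa}) is $-\Phi(0)$. It increases continuously and strictly with $\kappa$, from $0$ to $\int_0^1dz/(1+z)=\ln2$. Hence $\kappa$ exists and is unique, and $\Phi(0)=-\rho$.

(a) For the moment let the star refer to the parameter $1/\kappa$. Replacing $z$ by $w$ replaces $\zeta$ by $1/\zeta$. Using $g(1/k)=kg(k)$, we find that $-d\Phi^*(w)/d\zeta$ is the integral in (\ref{derivative}) taken over $(\kappa,\infty)$. By (\ref{total}), $\Phi(z)-\Phi^*(w)-\ln(1+z)$ is constant. At $z=0$ the constant is $-\rho$. At $z=1$ we then get $\rho^*=\ln2-\rho$, so $1/\kappa$ does belong to the rate $1-R$. The map $J$ interchanges the two reflections in (\ref{reflection}), and the identity for $U$ is preserved by each of them.

(b) We have $\nu(e^{-t})=\int_0^\kappa g(k)(1+k^2\sinh^2t)^{-1/2}dk$. Near $t=0$ this is even and analytic, and it equals $\delta-\sigma^3t^2/4+O(t^4)$. This gives (\ref{cubic}), the continuation near $z=1$, and $\nu'(1)=0>\nu''(1)$. The continuation near $z=0$ follows from (a), which also gives $\nu'(0)=\Phi'(0)=1-2\delta^*>0$. On $(0,1)$ we have $\nu'>0$ directly from the definition.

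(c) For $z\in\Delta$ with $\im z>0$, the number $\zeta/\sqrt{\zeta^2+k^2}$ lies in the first quadrant. By (\ref{total}), so do $\nu$ and $z/(1+z)-\nu$. Hence
\begin{align*}
|\Phi'|\le1~,\qquad \re\nu\le1/2~,\qquad \partial_\theta U=-\im\nu\le0~.
\end{align*}
Together with the symmetries, this shows that $U$ is Lipschitz and that $U(z)\le U(|z|)$.

Now let $z=e^{i\theta}$ with $|\theta|<\pi/2$, so that $\zeta=i/\sin\theta$. If $\kappa|\sin\theta|<1$, then $\nu$ is analytic and real at $z$. Therefore $U=0$ on $\Gamma$. If $\kappa|\sin\theta|>1$, then
$z/(1+z)-\nu=\zeta\int_\kappa^\infty g(k)(\zeta^2+k^2)^{-1/2}dk$
is analytic and purely imaginary at $z$, so $\re\nu=1/2$. By (\ref{reflection}), the radial derivative of $U$ jumps across the circle by $1-2\re\nu$. This jump is nonnegative, and it vanishes off $\Gamma$. So, apart from $\pm i$ and the endpoints of $\Gamma$, the function $U$ is subharmonic across the unit circle, and harmonic across the part outside $\Gamma$. By (a), the same holds for the imaginary axis and $J(\Gamma^*)$. The finitely many excluded points lie in $\Gamma\cup J(\Gamma^*)$. They are removable for subharmonicity because $U$ is continuous.

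(d) Near $0$ write $\Phi(z)=\sum c_kz^k$, with real $c_k$ and $c_1>0$. For $r\le r_0$, where $r_0$ is small,
\begin{align*}
\Phi(r)-\re\Phi(z)=\sum_{k\ge1}c_kr^k(1-\cos k\theta)\ge(c_1r-Cr^2)(1-\cos\theta)\ge cr\theta^2~.
\end{align*}
For $r\ge r_0$ only small $\theta$ occur. Here $\partial_\theta^2\re\Phi=-\re(z\nu'(z))$, which vanishes on $\Gamma$ near $1$. The quotient $\re(z\nu'(z))/(1-r)$ is therefore continuous near $[r_0,1]$, and by (b) it is positive on that segment. Integrating twice in $\theta$ gives the first inequality. For the second, note that $U-\re\Phi$ vanishes on the unit circle near $1$, and that its radial derivative outside the circle tends to $1-2\delta>0$ as $z\to1$.
\qed

\medskip
\noindent{\bf Proof of Lemma \ref{lem:profile}:} For $\re\tau\ge0$ let
\begin{align*}
L_0(\tau)=\int_{\mathbb R}e^{\tau s}\frac{\Ai(s)^2}{(s+a)^2}\,ds~,\qquad
F_0(\tau)=e^{-\tau^3/12}L_0(\tau)~.
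\end{align*}
We first show that $F_0$ is bounded. By symmetry assume $b=\im\tau/2\ge0$. Deform the path into the ray $(-\infty,-b^2]$ followed by the curve $s=(v+ib)^2$, $v\ge0$; this is allowed by (\ref{airybound}). On the curve put $u=v-\re\tau/2$. Then
\begin{align*}
\re\bigl(\tau s-2\xi(s)-\tau^3/12\bigr)=-u^2(\re\tau+4u/3)\le0~.
\end{align*}
On the ray the left side is at most its value at $s=-b^2$. So (\ref{airybound}) gives $|F_0(\tau)|\le C\int(1+|s|)^{-5/2}|ds|\le C$.

The function $f=\Ai^2$ satisfies $f'''=4sf'+2f$. It follows that $\int e^{\tau s}f(s)\,ds=c\tau^{-1/2}e^{\tau^3/12}$ for $\re\tau>0$, that is,
\begin{align}\label{ode}
(d/d\tau+a)^2L_0=c\tau^{-1/2}e^{\tau^3/12}~.
\end{align}
Integrating twice shows that $L_0$, and hence $F_0$, is an entire function plus $\tau^{3/2}$ times an entire function. On the imaginary axis $L_0$ and $L_0'$ are bounded, since $p_0$ has a finite first moment. For $|v|\ge1$, (\ref{ode}) then gives $L_0''(iv)=O(1)$ and $L_0'''(iv)=O(v^2)$. Thus $F_0^{(k)}(iv)=O(|v|^{2k})$ for $k\le3$.

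Let $\gamma=\varepsilon/20$ and $0<\eta<\gamma$, and put
\begin{align*}
F(\tau)=(1-\eta)\frac{F_0(\tau)}{(1+\gamma\tau)^9}+\frac\eta{(1+\tau)^8}~.
\end{align*}
This function has the required form and satisfies (a). Write $p=(1-\eta)p_1+\eta p_2$ accordingly.

The function $p_1$ is the convolution of $p_0$ with a gamma density. It is continuous and positive, and its mean is $a+9\gamma$. Also $p_1(x)\asymp(1+x)^{-5/2}$ for $x\ge0$, because $p_0(x)\le C(1+|x|)^{-5/2}$ and $\int_x^{x+1}p_0\asymp x^{-5/2}$ for large $x$.

The function $p_2$ is the convolution of $4^{1/3}\Ai(-4^{1/3}x)$ with a gamma density, so it is positive for $x\le0$. Three integrations by parts in its Fourier integral give $p_2(x)=O((1+|x|)^{-3})$. Its integral is $1$ and its first moment is $8$.

Hence for small $\eta$ the function $p$ is positive everywhere, and $p(x)\asymp x^{-5/2}$ for $x\ge1$. Its mean is at most $a+9\gamma+8\eta<a+\varepsilon$.
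\qed

\end{document}
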